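# Nash Equilibria in Quasiconvex Generalized Games and the Geometry of the Ordering Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized games with compact convex strategy sets, continuous constraints with nonempty closed convex values, and continuous vector losses ordered by a cone with nonempty interior. Tinh obtained weakly Nash equilibria for quasiconvex losses and Nash (Pareto) equilibria for convex losses. We prove a theorem which contains both assertions, and we show that quasiconvexity alone yields Nash equilibria for a large class of closed pointed cones. In $\mathbb R^m$ it is enough that no $m$ nonzero positive vectors have infimum zero. If $m\le 3$, or the strategy sets are intervals, or the dual cone has a centrally symmetric base, then all quasiconvex games have Nash equilibria if and only if the order is an antilattice. This equivalence fails for a cone in $\mathbb R^4$ and planar strategy sets.

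*Keywords:* Generalized games, Nash equilibria, Pareto efficiency, quasiconvex vector functions, antilattices.

## 1. Introduction

Let $Y$ be a real topological vector space ordered by a convex cone $C\subsetneq Y$ with nonempty interior. In a generalized game $\Omega=(X_i,\alpha_i,f_i)_{i\in I}$, player $i$ has a strategy set $X_i$, a set-valued constraint map $\alpha_i:X\to X_i$ and a loss $f_i:X\to Y$, where $X:=\prod_{i\in I}X_i$. Write $(x^i,y_i)$ for the profile obtained from $x$ when player $i$ moves to $y_i$. The gain from this move is
$$\gamma_i(x,y_i):=f_i(x)-f_i(x^i,y_i).$$
A profile $\bar x$ is *feasible* if $\bar x_i\in\alpha_i(\bar x)$ for all $i$. A feasible $\bar x$ is a *weakly Nash equilibrium* if no gain $\gamma_i(\bar x,y_i)$ with $y_i\in\alpha_i(\bar x)$ lies in $\operatorname{int}C$. For pointed $C$, it is a *Nash equilibrium* if no such gain lies in $C\setminus\{0\}$.

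We call $\Omega$ a *quasiconvex game* if, for each $i\in I$,

i) $X_i$ is a nonempty compact convex subset of a locally convex Hausdorff space,

ii) $\alpha_i$ is upper and lower semicontinuous with nonempty closed convex values,

iii) $f_i$ is continuous with respect to $C$,

iv) $f_i$ is quasiconvex in the $i^{th}$ argument.

Tinh [17, Theorem 3.3] proved that a quasiconvex game with at most countably many players and finite dimensional strategy sets has a weakly Nash equilibrium. The same theorem gives a Nash equilibrium under two further assumptions. Each $f_i$ must be *convex* in the $i^{th}$ argument, and $C\setminus\{0\}$ must lie in the interior of a convex cone different from $Y$ (condition $(*)$).

For weak equilibria, the restrictions on the number of players and on the dimension are known to be unnecessary; see [9] and the related results in [1]. For Nash equilibria, the existence theorems known to us, from Shapley [16] to [4, 13, 18, 19], pass through a strictly positive weighted sum of the losses and require a convexity or generalized quasiconvexity property of that sum. However, a quasiconvex loss may have no quasiconvex weighted sum of this kind (Remark 3.9).

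Our aim is to find out when convexity can be dropped. We prove the following.

a) For every $C$ and every choice of weights, a quasiconvex game has an equilibrium adapted to these weights, although the weighted losses need not be quasiconvex (Theorem 3.1). This contains both assertions of Tinh's theorem.

b) Let $C\subset\mathbb R^m$ be closed and pointed. If no $m$ nonzero elements of $C$ have infimum $0$, then every quasiconvex game has a Nash equilibrium. For strategy sets of dimension at most $d$, the number $m$ may be replaced by $d+1$ (Theorem 3.2).

c) Let $C$ be closed and pointed. If $\dim Y\le3$, or the strategy sets are intervals, or the dual cone has a centrally symmetric base, then convexity can be dropped exactly when $Y$ is an antilattice (Corollary 3.8).

d) The two dimension bounds in c) are sharp (Proposition 3.7).

Section 2 collects facts on cone orders and abstract economies. Section 3 contains the existence theorems, the counterexamples, and applications to decisions taken by a majority of criteria.

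## 2. Preliminaries

We write $p\preceq q$ for $q-p\in C$, and $t^+:=\max\{t,0\}$ for real $t$. Fix $e\in\operatorname{int}C$, and let $B$ be the set of linear functionals $\ell$ on $Y$ with $\ell\ge0$ on $C$ and $\ell(e)=1$. Its elements are continuous and positive on $\operatorname{int}C$. The set $B$ is a nonempty, convex, weak$^*$ compact base of the dual cone.

Let $\Theta$ be the closure of the set of extreme points of $B$. We call its elements *criteria*, and put
$$S(v):=\{\theta\in\Theta\mid\theta(v)>0\},\qquad v\in Y.$$
If $C$ is closed, separation and the Krein–Milman theorem give
$$C=\{v\in Y\mid \theta(v)\ge0\ \ \forall\theta\in\Theta\}.\tag{1}$$

**Definition 2.1.** ([12, 17]) Let $D$ be a convex subset of a topological vector space and $f:D\to Y$.

i) $f$ is *continuous with respect to $C$* if, for each $x\in D$ and each neighborhood $V$ of $f(x)$, one has $f(y)\in(V+C)\cap(V-C)$ for all $y\in D$ near $x$.

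ii) $f$ is *quasiconvex* if $f(x)\preceq b$ and $f(y)\preceq b$ imply $f(z)\preceq b$ for all $z\in[x,y]$.

The next three lemmas are essentially known. Lemma 2.3 ii) is due to Benoist, Borwein and Popovici [2] in Banach spaces. For Lemma 2.5 with two vectors, see [11]. We include proofs in our setting.

**Lemma 2.2.** *If $\theta$ is an extreme point of $B$ and $p_1,\dots,p_k\in Y$, then*
$$\inf\{\theta(b)\mid p_j\preceq b\ \ \forall j\}=\max_j\theta(p_j).$$

*Proof.* The left side defines a finite sublinear function $\rho$ on $Y^k$, which is not smaller than the right side. By the Hahn–Banach theorem there are linear functionals $\ell_j$ with $\sum_j\ell_j(q_j)\le\rho(q)$ for all $q\in Y^k$, and with equality at $q=(p_1,\dots,p_k)$.

Taking $q$ with one entry in $-C$ and the others zero shows that $\ell_j\ge0$ on $C$. Taking $q=(v,\dots,v)$ shows that $\sum_j\ell_j=\theta$. A functional which is nonnegative on $C$ and vanishes at $e$ is zero, so extremality gives $\ell_j=\ell_j(e)\theta$. Hence $\rho(p_1,\dots,p_k)$ is a convex combination of the numbers $\theta(p_j)$. ∎

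**Lemma 2.3.** i) *If $f$ is continuous with respect to $C$, then $\ell\circ f$ is continuous for all $\ell\in B$.*

ii) *If $f$ is quasiconvex, then $\theta\circ f$ is quasiconvex for all $\theta\in\Theta$. The converse holds when $C$ is closed.*

*Proof.* For i), take $V=\{v\mid|\ell(v-f(x))|<\varepsilon\}$. In ii), Lemma 2.2 treats the extreme points, and quasiconvexity is preserved under pointwise limits. The converse follows from (1). ∎

**Definition 2.4.** Let $C$ be closed and pointed. We denote by $\mu(C)$ the least number of nonzero elements of $C$ whose infimum in $(Y,\preceq)$ is $0$. If there is no such finite family, $\mu(C):=\infty$.

Following Kadison [10], $Y$ is an *antilattice* if only comparable pairs have an infimum. After a translation, this says exactly that $\mu(C)\ge3$.

**Lemma 2.5.** *Let $C$ be closed and pointed. Elements $c_1,\dots,c_k\in C$ have infimum $0$ if and only if $S(c_1)\cap\dots\cap S(c_k)=\emptyset$.*

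*Proof.* If the intersection is empty, every lower bound $b$ satisfies $\theta(b)\le0$ on $\Theta$, so $b\preceq0$ by (1). If it is nonempty, then, being open in $\Theta$, it contains an extreme point $\theta$ of $B$. Lemma 2.2, applied to the vectors $-c_j$, gives a lower bound $b$ of the $c_j$ with $\theta(b)>0$. ∎

The following result goes back to Shafer and Sonnenschein [15]; for infinite dimensional versions see [9].

**Proposition 2.6.** *Assume* i) *and* ii) *of Section 1. Let the set-valued maps $P_i:X\to X_i$ have open graphs and satisfy $x_i\notin\operatorname{co}P_i(x)$ for all $x$. Then some feasible $\bar x$ satisfies $\alpha_i(\bar x)\cap P_i(\bar x)=\emptyset$ for all $i$.*

*Proof.* Suppose not. To each $x\in X$ we attach a player $i$, an open neighborhood $W$ and a map $\beta\subset\alpha_i$ on $W$ with closed graph and nonempty convex values.

If $x_i\notin\alpha_i(x)$ for some $i$, take $W=\{x'\mid x'_i\notin\alpha_i(x')\}$ and $\beta=\alpha_i$. Otherwise choose $i$ and $y_i\in\alpha_i(x)\cap P_i(x)$. There are a closed convex neighborhood $N$ of $y_i$ in $X_i$ and an open $W\ni x$ such that $N\subset P_i(x')$ and $\alpha_i(x')\cap N\neq\emptyset$ for $x'\in W$. Take $\beta=\alpha_i\cap N$.

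Choose finitely many triples $(i_k,W_k,\beta_k)$ whose sets $W_k$ cover $X$, and a partition of unity $(\psi_k)$ with $\operatorname{supp}\psi_k\subset W_k$. Put
$$\Phi_i(x):=x_i+\sum_{k:\ i_k=i,\ \psi_k(x)>0}\psi_k(x)\,(\beta_k(x)-x_i).$$
The map $\prod_i\Phi_i:X\to X$ has closed graph and nonempty convex values. By the Fan–Glicksberg theorem [5] it has a fixed point $x$.

For some $i$ the above sum is nonempty, and then $x_i$ is a convex combination of points of the corresponding sets $\beta_k(x)\subset\alpha_i(x)$. Hence $x_i\in\alpha_i(x)$, so all these triples are of the second kind. This gives $x_i\in\operatorname{co}P_i(x)$, a contradiction. ∎

## 3. Nash Equilibria of Quasiconvex Games and Applications

Throughout this section the set $I$ of players is arbitrary.

**Theorem 3.1.** *Let $\Omega$ satisfy* i)–iii), *and let $\Lambda_i$ be the set of all $\ell\in B$ for which $\ell\circ f_i$ is quasiconvex in the $i^{th}$ argument. For any weights $\varphi_i\in B$ there is a feasible $\bar x$ such that*
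$$\varphi_i\notin\operatorname{co}\{\ell\in\Lambda_i\mid\ell(\gamma_i(\bar x,y_i))>0\},\qquad\forall i\in I,\ y_i\in\alpha_i(\bar x).$$
*In particular, if $\Omega$ is quasiconvex, then $\varphi_i\notin\operatorname{co}S(\gamma_i(\bar x,y_i))$ for all these $i$ and $y_i$.*

The weight $\varphi_i$ is not required to belong to $\Lambda_i$.

**Theorem 3.2.** *Let $C$ be closed and pointed. A quasiconvex game has a Nash equilibrium in each of the following cases:*

a) *$\dim Y=m<\infty$ and $\mu(C)>m$;*

b) *$\dim Y<\infty$, $\dim X_i\le d<\infty$ for all $i$, and $\mu(C)>d+1$;*

c) *$\dim Y\le3$ and $Y$ is an antilattice;*

d) *$B$ has a center of symmetry and $Y$ is an antilattice.*

The proofs rest on two lemmas. The first concerns a function which splits into quasiconvex summands in several ways.

**Lemma 3.3.** *Let $D$ be a convex subset of a Hausdorff topological vector space, let $x,y_1,\dots,y_k\in D$, and let $g:D\to\mathbb R$. Suppose that for each $j$ we have $g=g_{j1}+\dots+g_{jn_j}$, where $n_j\ge1$, the $g_{jr}$ are continuous and quasiconvex, and*
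$$g_{jr}(y_j)<g_{jr}(x),\qquad r=1,\dots,n_j.$$
*Then $x\notin\operatorname{co}\{y_1,\dots,y_k\}$.*

*Proof.* Suppose that $x$ is a convex combination of the $y_j$. After discarding the points with coefficient zero, $x$ lies in the relative interior $\operatorname{ri}\Delta$ of $\Delta:=\operatorname{co}\{y_1,\dots,y_k\}$. The set
$$Z:=\{z\in\operatorname{ri}\Delta\mid g_{jr}(z)=g_{jr}(x)\ \ \forall j,r\}$$
is nonempty and closed in $\operatorname{ri}\Delta$. We show that it is open.

Let $z\in Z$. Translate so that $z=0$, and work in the finite dimensional space $L:=\operatorname{span}\Delta$, in which $\Delta$ is a neighborhood of $0$. Choose $\tau\in(0,1)$ so close to $1$ that the points $h_j:=\tau y_j$ satisfy $g_{jr}(h_j)<g_{jr}(0)$ for all $j,r$. These points are interior to $\Delta$. Hence there are open sets $N\ni0$ and $O_j\ni h_j$, with $N$ and $N+O_j$ contained in $\Delta$, such that $g_{jr}(p+h)<g_{jr}(p)$ for $p\in N$, $h\in O_j$. By quasiconvexity,
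$$g_{jr}(p+th)\le g_{jr}(p),\qquad p\in N,\ h\in O_j,\ t\in[0,1].\tag{2}$$
Summing over $r$ gives $g(p+th_j)\le g(p)$ for every $j$.

The set $\operatorname{co}\{h_1,\dots,h_k\}=\tau\Delta$ is a neighborhood of $0$. So, for $p,q$ close enough to $0$, we can write $q-p=\sum_jt_jh_j$ with $t_j\in[0,1]$ so small that the broken line from $p$ with steps $t_jh_j$ stays in $N$. Thus $g(q)\le g(p)$. Exchanging $p$ and $q$, we see that $g$ is constant on a ball $N'\subset N$ centered at $0$.

Consequently, all the inequalities (2) are equalities when $p,p+th\in N'$. Thus $g_{jr}$ is constant on each segment of $N'$ parallel to a vector of $O_j$. Since $O_j$ contains a basis of $L$, the function $g_{jr}$ is constant near $0$. Hence $Z$ is open.

By connectedness, $Z=\operatorname{ri}\Delta$. Continuity now gives $g_{jr}(y_j)=g_{jr}(x)$, a contradiction. ∎

When $\dim Y<\infty$ and $C$ is closed and pointed, we use the norm $\|v\|:=\max_{\theta\in\Theta}|\theta(v)|$ and the sets
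$$\Sigma:=\{c\in C\mid\|c\|=1\},\qquad K_\varepsilon:=\{\lambda(c+w)\mid\lambda>0,\ c\in\Sigma,\ \|w\|<\varepsilon\}.$$
The set $K_\varepsilon$ is an open enlargement of $C\setminus\{0\}$, of the kind used by Henig [8].

**Lemma 3.4.** *Let $\dim Y=3$, let $C$ be closed and pointed, and let $B$ be a polygon with at least five vertices. There is $\varepsilon>0$ such that, for every $D$ as in Lemma 3.3, every continuous quasiconvex $f:D\to Y$ and every $x\in D$,*
$$x\notin\operatorname{co}\{y\in D\mid f(x)-f(y)\in K_\varepsilon\}.$$

*Proof.* Here $\Theta$ is the set of vertices of $B$. By an edge we mean a pair of adjacent vertices. The vertices which vanish at a given $c\in\Sigma$ lie in one edge. By compactness of $\Sigma$, there is $\kappa>0$ such that each $c\in\Sigma$ admits an edge $T$ with $\theta(c)\ge\kappa$ for all $\theta\in\Theta\setminus T$.

Choose $a_0\in(0,\frac12]$ such that $a_0\le a\le1-a_0$ whenever a diagonal $[\sigma,\tau]$ is crossed by another diagonal at an interior point $a\sigma+(1-a)\tau$. Put $\varepsilon:=a_0\kappa$.

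The functions $u_\theta(y):=\theta(f(x)-f(y))$ are continuous and quasiconcave. The sets $U_\theta:=\{u_\theta>0\}$ are therefore convex and open in $D$, and they miss $x$. It suffices to prove that they cover $\Delta:=\operatorname{co}\{y_1,\dots,y_k\}$ whenever all $f(x)-f(y_j)$ lie in $K_\varepsilon$. For such points there are $\lambda_j>0$ and edges $T_j$ such that, with $S_j:=\Theta\setminus T_j$,
$$u_\theta(y_j)>-\varepsilon\lambda_j\quad(\theta\in\Theta),\qquad u_\theta(y_j)>(\kappa-\varepsilon)\lambda_j>0\quad(\theta\in S_j).\tag{3}$$

Suppose that some $z\in\Delta$ is not covered, and take $k$ minimal. By Carathéodory's theorem, $\Delta$ is then a simplex with vertices $y_j$. Its relative boundary $\partial\Delta$ is covered, and $z\in\operatorname{ri}\Delta$. By (3), $\bigcap_jS_j=\emptyset$. Two edges cannot cover $\Theta$, so $k\ge3$. Call $y,y'\in\partial\Delta$ *opposite* if $z\in[y,y']$. Radial projection from $z$ identifies $\partial\Delta$ with a sphere of dimension $k-2$, and opposite points with antipodal points.

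*Case $k\ge4$.* The map
$$h(y):=\sum_{\theta\in\Theta} u_\theta(y)^+\,\theta\Big/\sum_{\theta\in\Theta} u_\theta(y)^+$$
sends $\partial\Delta$ continuously into the plane set $B$. By the Borsuk–Ulam theorem, $h(y)=h(y')$ for some opposite points $y,y'$. Each $\theta$ with positive coefficient in $h(y)$ satisfies $u_\theta(y)>0\ge u_\theta(z)$, so $\theta(f(y))<\theta(f(z))$. The same holds for $y'$. These two decompositions of $h(y)\circ f$ contradict Lemma 3.3 at the point $z$.

*Case $k=3$.* Let $\lambda_1$ be the largest of the $\lambda_j$. The set $S_1$ is an arc of at least three consecutive vertices, and $S_1\subset T_2\cup T_3$. Its two end vertices are not adjacent, so neither $T_2$ nor $T_3$ contains both. We may therefore name them $\sigma\in S_1\cap S_2$ and $\tau\in S_1\cap S_3$.

Choose $\rho\in S_2\cap S_3$, so that $\rho\in T_1$, and let $\rho'$ be an inner vertex of the arc $S_1$. The diagonals $[\sigma,\tau]$ and $[\rho,\rho']$ cross:
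$$a\sigma+(1-a)\tau=b\rho+(1-b)\rho',\qquad a_0\le a\le1-a_0,\quad 0<b<1.$$
On $[y_1,y_2]$, quasiconcavity and (3) give $u_\sigma>(\kappa-\varepsilon)\lambda_2$ and $u_\tau>-\varepsilon\lambda_2$. Hence, on this segment,
$$bu_\rho+(1-b)u_{\rho'}=au_\sigma+(1-a)u_\tau>(a\kappa-\varepsilon)\lambda_2\ge0.$$
Exchanging the roles of $\sigma$ and $\tau$ shows that the left side is also positive on $[y_1,y_3]$. Moreover $[y_2,y_3]\subset U_\rho$. Thus $\partial\Delta\subset U_\rho\cup U_{\rho'}$.

Neither of these two sets contains a pair of opposite points, since both are convex and miss $z$. Their traces on $\partial\Delta$ are therefore disjoint and nonempty. This contradicts the connectedness of $\partial\Delta$. ∎

*Proof of Theorem 3.1.* Let $P_i(x)$ be the set of $y_i\in X_i$ for which $\varphi_i$ is a finite convex combination $\sum_rt_r\ell_r$ with $t_r>0$, $\ell_r\in\Lambda_i$ and $\ell_r(\gamma_i(x,y_i))>0$. By Lemma 2.3 i), the graph of $P_i$ is open.

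Apply Lemma 3.3 to $g=\varphi_i\circ f_i(x^i,\cdot)$ and the summands $t_r\,\ell_r\circ f_i(x^i,\cdot)$. It gives $x_i\notin\operatorname{co}P_i(x)$, so Proposition 2.6 provides $\bar x$. If $\Omega$ is quasiconvex, then $\Theta\subset\Lambda_i$ by Lemma 2.3 ii), which proves the last assertion. ∎

*Proof of Theorem 3.2.* By Theorem 3.1, a Nash equilibrium exists whenever
$$\bigcap_{c\in C\setminus\{0\}}\operatorname{co}S(c)\ne\emptyset.\tag{4}$$
If $\dim Y<\infty$, then $\Theta$ spans the dual space, so each $f_i$ is continuous in the usual sense. If moreover $k<\mu(C)$, then Lemma 2.5 and the compactness of $\Sigma^k$ give $\varepsilon_k>0$ such that
$$\max_{\theta\in\Theta}\ \min_{1\le j\le k}\theta(c_j)\ge\varepsilon_k,\qquad\forall c_1,\dots,c_k\in\Sigma.\tag{5}$$

a) The compact convex sets $\operatorname{co}\{\theta\in\Theta\mid\theta(c)\ge\varepsilon_m\}$, $c\in\Sigma$, lie in an affine space of dimension $m-1$. By (5), any $m$ of them meet. Helly's theorem gives (4).

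b) Put $\varepsilon:=\varepsilon_{d+1}$ and
$$P_i(x):=\{y_i\in X_i\mid\gamma_i(x,y_i)\in K_\varepsilon\}.\tag{6}$$
This map has open graph. Suppose that $x_i\in\operatorname{co}P_i(x)$. Then $x_i$ is a convex combination of at most $d+1$ points of $P_i(x)$. By (5), a single $\theta\in\Theta$ is positive on the gains at all these points. This contradicts the quasiconvexity of $\theta\circ f_i(x^i,\cdot)$. Proposition 2.6 now gives a Nash equilibrium, since $C\setminus\{0\}\subset K_\varepsilon$.

c) If $\dim Y=1$, then $\mu(C)=\infty$ and a) applies. If $\dim Y=2$, then $C$ is a quadrant in a suitable basis, and $Y$ is not an antilattice. Let $\dim Y=3$. A nonzero $c\in C$ vanishes at no more than two extreme points of the plane set $B$. If $B$ has at least seven extreme points, then $\mu(C)>3$ and a) applies. If it has three or four, then two edges cover them, and $Y$ is not an antilattice. If it has five or six, take $\varepsilon$ from Lemma 3.4 and apply Proposition 2.6 to the maps (6).

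d) Let $\varphi$ be the center of $B$. The reflection $\theta\mapsto\theta':=2\varphi-\theta$ preserves $\Theta$. For $c\in C\setminus\{0\}$ put $c':=2\varphi(c)e-c$. Then $\theta(c')=\theta'(c)$ for all $\theta\in\Theta$, so $c'\in C\setminus\{0\}$ by (1). Lemma 2.5 gives $\theta\in S(c)\cap S(c')$. Thus $\theta,\theta'\in S(c)$ and $\varphi\in\operatorname{co}S(c)$. This proves (4). ∎

**Remark 3.5.** Theorem 3.1 contains [17, Theorem 3.3]. For a quasiconvex game, any choice $\varphi_i\in\Theta$ gives a weakly Nash equilibrium. Under condition $(*)$, separation provides $\varphi\in B$ which is positive on $C\setminus\{0\}$. If each $f_i$ is convex in the $i^{th}$ argument, then $\varphi\in\Lambda_i$, and the choice $\varphi_i=\varphi$ gives a Nash equilibrium.

We turn to the sharpness of Theorem 3.2. The next two games are unconstrained, that is, $\alpha_i\equiv X_i$.

**Proposition 3.6.** *If $C$ is closed and pointed and $Y$ is not an antilattice, then some quasiconvex two-player game with $X_1=X_2=[0,1]$ has no Nash equilibrium.*

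*Proof.* Take nonzero $a,b\in C$ with $S(a)\cap S(b)=\emptyset$, and put
$$f_1(x):=-x_2(1-2x_1)^+a-(1-x_2)(2x_1-1)^+b,\qquad f_2(x):=|x_1-x_2|\,e.$$
Each $\theta\circ f_1$ is monotone in $x_1$, so the game is quasiconvex by Lemma 2.3.

At a Nash equilibrium we would have $x_1=x_2=t$. By moving to $0$, player 1 gains $2t^2a$ if $0<t\le\frac12$, and gains $a$ if $t=1$. By moving to $1$, player 1 gains $2(1-t)^2b$ if $\frac12\le t<1$, and gains $b$ if $t=0$. So no such $t$ exists. ∎

**Proposition 3.7.** *There are a pointed polyhedral cone $C\subset\mathbb R^4$ with nonempty interior and $\mu(C)=3$, and a quasiconvex two-player game with planar strategy sets, which has no Nash equilibrium.*

*Proof.* *The cone.* Let $C$ be the set of $z\in\mathbb R^4$ at which the following three groups of functionals are nonnegative:
$$z_1,\ \ 2z_1-z_2;\qquad z_3+z_4,\ \ 2z_3+z_4;\qquad z_1-\beta z_2-5z_3+\delta z_4.$$
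Here $(\beta,\delta)$ runs over the vertices of a convex pentagon in $[1,2]^2$. Put $e_1=(1,0,0,0)$, $e_4=(0,0,0,1)$ and $a=(5,0,1,0)$.

The vectors $e_4,e_1,a$ annihilate the first, second and third group respectively, and each is positive on the other two groups. So each group generates a face of the dual cone, and the nine functionals form $\Theta$ up to positive factors. The cone $C$ is pointed, $e:=e_1+e_4$ is interior to it, and $\mu(C)\le3$.

Suppose that two nonzero elements of $C$ have infimum $0$. By Lemma 2.5, one of them annihilates three functionals of the third group, so it is a positive multiple of $a$. The other then annihilates the first two groups and is zero, a contradiction. Hence $\mu(C)=3$.

*A family of quasiconvex maps.* On the strip $D:=\{(s,r)\in\mathbb R^2\mid|r|\le6\}$ put $n:=7-s/10$ and
$$P:=(\min\{r+s,\ r+2s\})^+,\qquad Q:=(\min\{r+s,\ r+3s\})^+.$$
Let $0\le t\le\frac18$ and $\lambda\ge0$. The vectors $c:=(2,1,0,0)$ and $c':=(1,0,0,t)$ belong to $C$. Define
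$$E:=(r-n)^+c+(-r-n)^+c',$$
$$u_t:=\big(P,\ Q,\ s^+,\ \min\{s^+,t(6-r)\}\big)-E,\qquad U_{\lambda,t}:=\lambda u_t+(s-130)^+a.$$
For $s\le10$ we have $E=0$. For $s\ge130$ we have $u_t=(s+3n,\ s+n,\ s,\ t(6+n))$, which does not depend on $r$. We claim that $\theta\circ U_{\lambda,t}$ is quasiconcave for each of the nine functionals $\theta$.

For the first two groups, $\theta(u_t+E)=G^+$, where $G$ is one of the concave functions
$$\min\{r+s,\ r+2s\},\qquad\min\{r+s,\ 2r+4s\},\qquad ks+\min\{s,\ t(6-r)\}\quad(k=1,2).$$
Each $G$ has slope at least $1$ in $s$, and $\theta(c)+\theta(c')\le5$. Hence the concave function $H:=G-\theta(E)$ increases with $s$. It equals $G$ for $s\le10$ and is positive for $s\ge10$. So $\theta(u_t)=H^+$, which is quasiconcave. A set $\{\theta\circ U_{\lambda,t}\ge h\}$ equals $\{\lambda H^+\ge h\}$ if $h\le\lambda H(130,0)$, and otherwise has the form $D\cap\{s\ge s_h\}$. In both cases it is convex.

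For the third group, $\theta(a)=0$. Consider the concave functions
$$L:=(r+2s)-\beta(r+3s)=(1-\beta)(r+s)-(2\beta-1)s,$$
$$M:=(1-\beta)(r+s)^+-5s+\delta\min\{s,\ t(6-r)\}-\theta(E).$$
Since $5-\delta\ge3\ge2\beta-1$, we have the following.

- If $s\ge0$, then $\theta(u_t)=M\le\min\{0,L\}$.
- If $s\le0\le r+3s$, then $\theta(u_t)=L\le\min\{r+2s,M\}$.
- If $s\le0$ and $r+3s\le0$, then $(r+s)^+\le2|s|$, and $\theta(u_t)=(r+2s)^+\le|s|\le\min\{L,M\}$.

Thus $\theta(u_t)=\min\{(r+2s)^+,L,M\}$, which is quasiconcave. This proves the claim, and $-U_{\lambda,t}$ is quasiconvex by Lemma 2.3.

*The game.* Let $v_1=(131,0)$, $v_2=(-1,4)$ and $v_3=(0,-1)$, so that $v_1+131v_2+524v_3=0$. Put
$$Z:=\Big\{-\sum_j\xi_jv_j\ \Big|\ \xi\in[0,1]^3\Big\},\qquad F_j:=\{z\in Z\mid z+v_j\in Z\}.$$
The nonempty closed sets $F_j$ cover $Z$, because we may add to $\xi$ a nonnegative multiple of $(1,131,524)$ until some coordinate reaches $1$. Take $X_1=X_2=Z$ and
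$$f_1(x):=-U_{\lambda,t}\big((8t,-1)+x_1-x_2\big),\qquad f_2(x):=|x_1-x_2|\,e,$$
where $\lambda:=\operatorname{dist}(x_2,F_1)$ and $t:=\min\{\frac18,\operatorname{dist}(x_2,F_2)\}$. The second coordinate of $x_1-x_2$ lies in $[-5,5]$, so $f_1$ is well defined. The game is quasiconvex.

At a Nash equilibrium we would have $x_1=x_2=z$. There are three cases.

- If $z\in F_1$, then $\lambda=0$, and player 1 gains $(8t+1)a$ by moving to $z+v_1$.
- If $z\in F_2\setminus F_1$, then $t=0<\lambda$, and the move to $z+v_2$ gains $\lambda e_1$.
- Otherwise $z\in F_3$ and $\lambda,t>0$, and the move to $z+v_3$ gains $\lambda te_4$.

Each gain lies in $C\setminus\{0\}$, so there is no Nash equilibrium. ∎

Theorem 3.2 and Proposition 3.6 combine into a characterization.

**Corollary 3.8.** *Let $C$ be closed and pointed.*

i) *If $\dim Y\le3$ or $B$ is centrally symmetric, then every quasiconvex game has a Nash equilibrium if and only if $Y$ is an antilattice. For $\dim Y=3$, the exceptions are exactly the polyhedral cones with three or four facets.*

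ii) *If $\dim Y<\infty$, then every quasiconvex game whose strategy sets are intervals has a Nash equilibrium if and only if $Y$ is an antilattice.*

**Remark 3.9.** By Lemma 2.5, Theorem 3.2 a) applies to the Lorentz cones in dimension at least three and to the cones of positive semidefinite matrices, for which $\mu(C)=\infty$. It also applies to each pointed polyhedral cone in $\mathbb R^m$ with more than $mq$ facets, if no extreme ray lies on more than $q$ of them. The base $B$ is centrally symmetric for the cone $\{(t,w)\mid t\ge\|w\|\}$ over any normed space, with $e=(1,0)$.

For pointed polyhedral cones with $m\ge2$, a quasiconvex strictly positive weighted sum need not exist. Let a player choose $t\in[0,1]$, let an opponent choose $v$ in the unit ball of $Y$, and put
$$f(t,v):=tv+\eta(v)\,t(1-t)\,e,\qquad\eta(v):=\min_{\theta\in\Theta}|\theta(v)|.$$
Each $\theta\circ f$ is monotone in $t$, so $f$ is quasiconvex in $t$. A functional $\ell\in B$ which is positive on $C\setminus\{0\}$ does not belong to the finite set $\Theta$. Hence some $v$ satisfies $\ell(v)=0<\eta(v)$, and $\ell(f(t,v))=\eta(v)t(1-t)$ is not quasiconvex in $t$.

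We do not have a complete characterization for cones in $\mathbb R^m$, $m\ge4$, with $3\le\mu(C)\le\min\{m,d+1\}$.

Finally, Theorem 3.1 also sharpens the conclusion on weak equilibria. Think of each player as a committee whose members are the criteria. Grandmont [6] and Caplin and Nalebuff [3] used a central weight to find a stable decision of a single committee. Lemma 3.3 allows the same idea to be used in games.

**Corollary 3.10.** *Let $Y=\mathbb R^m$, and let $\mathcal W$ be a nonempty family of nonempty compact subsets of $\Theta$. The following are equivalent.*

i) *Every quasiconvex game has a feasible $\bar x$ such that no set $S(\gamma_i(\bar x,y_i))$, with $i\in I$ and $y_i\in\alpha_i(\bar x)$, contains a member of $\mathcal W$.*

ii) *$\bigcap_{W\in\mathcal W}\operatorname{co}W\ne\emptyset$.*

*Proof.* Theorem 3.1 shows that ii) implies i). If ii) fails, then finitely many sets $\operatorname{co}W_1,\dots,\operatorname{co}W_k$ have empty intersection. Separating their product strictly from the diagonal of $(Y^*)^k$, we find $v_j\in Y$ with
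$$\sum_jv_j=0,\qquad\sum_j\min_{\theta\in W_j}\theta(v_j)>0.$$
After adding to the $v_j$ suitable multiples of $e$ with zero sum, each of these minima is positive.

Consider one unconstrained player with $X=\{\sum_j\xi_jv_j\mid\xi\in[0,1]^k\}$ and $f(x)=x$. Every $x\in X$ has a representation with some $\xi_j=1$. The move to $x-v_j\in X$ gains $v_j$, and $S(v_j)\supset W_j$. So i) fails. ∎

**Corollary 3.11.** *Let $Y=\mathbb R^m$, and let $\nu$ be a Borel probability measure on $\Theta$. Every quasiconvex game has a weakly Nash equilibrium $\bar x$ such that*
$$\nu\big(S(\gamma_i(\bar x,y_i))\big)\le1-\frac1m,\qquad\forall i\in I,\ y_i\in\alpha_i(\bar x).$$
*No smaller constant works for all cones in $\mathbb R^m$ and all $\nu$.*

*Proof.* We argue as in Rado's centerpoint theorem [14]. Let $\mathcal W$ consist of the compact sets of measure greater than $1-1/m$. Any $m$ of them meet, so Helly's theorem gives condition ii) of Corollary 3.10. The inequality follows from the inner regularity of $\nu$. Since $S(v)=\Theta$ for $v\in\operatorname{int}C$, the point $\bar x$ is a weakly Nash equilibrium.

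For sharpness, take $C=\mathbb R^m_+$, the uniform measure $\nu$, and one player with $f(x)=-x$ on the standard simplex. For $m\ge2$, sharing a positive coordinate among the others improves $m-1$ criteria. The case $m=1$ is trivial. ∎

Greenberg's bound $d/(d+1)$ for majority equilibria [7] depends on the dimension $d$ of the set of alternatives. The bound in Corollary 3.11 depends only on the dimension of the loss space.
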